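\documentclass{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{The price of an unknown nuisance density\\ in testing of homogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

key words: two-sample tests, goodness-of-fit tests, uniform consistency, nuisance parameter, closeness testing.

\begin{abstract}
We compare testing of homogeneity, where the common density of two samples is unknown, with goodness-of-fit testing, where it is known. Suppose that an arbitrary set of differences of densities, bounded by $\delta\le 1/3$, can be detected with $k$ observations whenever the nuisance density is known. We prove that it can be detected from two samples of sizes $n\le l$, with unknown nuisance density, as soon as $n\ge Ck$ and $n\sqrt l\ge C\delta^2k^2$. The nuisance density need not be smooth or bounded, and both conditions are sharp. Thus the worst possible loss for equal sample sizes is from $k$ to $k^{4/3}$. Up to a constant factor in sample size, the two problems have the same uniformly consistent sets of alternatives if the differences are $O(n^{-1/4})$ or are H\"older continuous with exponent $s>1/4$. In neither statement can $1/4$ be lowered.
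\end{abstract}

\section{Introduction}

For goodness-of-fit testing, conditions of uniform consistency are known for many nonparametric sets of alternatives \cite{er18,is}. One would like to carry them over to testing of homogeneity.

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_l$, $n\le l$, be independent samples with densities $f$ and $g$ on $[0,1]$. We test $f=g$ versus $f-g\in\Omega$, where $\Omega$ is a given set of functions. The density $g$ is a nuisance parameter. If it were known, we would have a goodness-of-fit problem.

Ermakov \cite{er21} studied this question for chi-squared tests with $o(n)$ cells, $n\asymp l$, and nuisance density in an $\mathbb L_2$-ball. His conclusion is that the goodness-of-fit criterion of consistency remains valid. In terms of densities it covers differences with $\mathbb L_2$-norm of order $n^{-r}$, $1/4<r<1/2$, which corresponds to smoothness $s>1/4$. The two problems are also known to have equal minimax rates for several classes of smooth or bounded densities \cite{gp,kbw,ly}.

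In general homogeneity is harder. For distributions on $d$ points at $\ell_1$-distance $\delta$, goodness-of-fit testing takes $k\asymp\sqrt d/\delta^2$ observations \cite{pan,vv}. Testing of homogeneity requires in addition $n\sqrt l\ge cd/\delta^2$; see \cite{cdvv} for $n=l$ and \cite{bv,dk} for unequal sizes. Local versions are given in \cite{lcs}. Each of these results concerns a particular statistic or a particular set of alternatives.

Our goal is to find the price of the unknown nuisance density for all tests and all sets of bounded differences at once. Let $|h|\le\delta\le1/3$ for $h\in\Omega$, and let $k$ observations suffice for goodness-of-fit testing at every admissible known density. We show that
\begin{equation}\label{law}
n\ge Ck,\qquad n\sqrt l\ge C\delta^2k^2
\end{equation}
suffices for testing of homogeneity (Theorem \ref{th1}), and that (\ref{law}) cannot be improved (Theorem \ref{th2}). So the trade-off found in \cite{bv,cdvv,dk} for the $\ell_1$-distance is the worst possible one. Two samples of size $Ck^{4/3}$ always suffice, and a second sample of size $Ck^2$ is always as good, up to a constant, as exact knowledge of $g$. There are no logarithmic factors. The set $\Omega$ need not have any smoothness, symmetry or convexity, and quadratic statistics may be useless for it.

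It follows that the exponent $1/4$ in \cite{er21} is not specific to chi-squared tests. If the differences are uniformly $O(n^{-r})$ with $r\ge1/4$, or lie in a H\"older ball with $s>1/4$, then the two problems have the same uniformly consistent sets of alternatives, up to a constant factor in sample size. For $r<1/4$ and for $s<1/4$ this is false (Theorem \ref{th3}). We also find the exact loss when only goodness-of-fit at the uniform density is assumed and the nuisance density lies in an $\mathbb L_q$-ball (Theorem \ref{th4}).

Some bound on the differences is needed. For the distance generated by unions of $d$ intervals, goodness-of-fit takes order $d^{1/2}$ observations and homogeneity takes order $d^{4/5}$ \cite{dkn1,dkn2}, which exceeds $k^{4/3}$. Unlike \cite{er21}, we do not obtain exact asymptotics of error probabilities. Our final test comes from the minimax theorem, and we make no claim about computing it.

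An arbitrary density cannot be estimated. The main step of the proof (Lemma \ref{l3}) shows that the second sample nevertheless gives a density $p$ whose noise dominates the true noise for the statistic built from this same $p$. Splitting off observations to treat the nuisance is used in \cite{bv,dk}. Stopping a posterior martingale at a random time is the ``pinning'' idea of \cite{mon,rt}. We apply it to the functional $-\int\log p$, which is bounded regardless of the size of the sample space. The weights of our statistic come from Ingster's second moment bound \cite{is}. The lower bound uses the heavy and light cells of \cite{batu,bv,cdvv}.

Throughout, $c$ and $C$ are positive constants that may change from line to line, $[x]$ is the integer part of $x$, and $\|\cdot\|_q$ is the $\mathbb L_q$-norm. Integrals are over $[0,1]$ unless indicated. For symmetric matrices, $A\preceq A'$ means that $A'-A$ is positive semidefinite.

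\section{Main results}

\subsection{Setup}

Denote by $\cD$ the set of all densities on $[0,1]$. Let $\Omega$ be a nonempty set of measurable functions $h$ with $\int h=0$ and $|h|\le1/3$. A priori information on the nuisance density is a convex set $\Xi\subset\cD$ containing the uniform density $1$. The main examples are $\Xi=\cD$ and $\mathbb L_q$-balls. We test the hypothesis
\[
\mathbb H_0:\ f=g\in\cD
\]
versus the alternatives
\[
\mathbb H_1:\ (f,g)\in\Psi=\{(f,g)\in\cD\times\Xi:\ f-g\in\Omega\}.
\]
For a test $K$, possibly randomized, let $\alpha(K)$ and $\beta(K)$ be the suprema of its type I and type II error probabilities. Put
\[
R_{n,l}(\Omega,\Xi)=\inf_K\{\alpha(K)+\beta(K)\},\qquad
N(\Omega,\Xi)=\min\{n:\ R_{n,n}(\Omega,\Xi)\le1/2\}.
\]

For a known density $p\ge1/3$, let $R^0_n(\Omega,p)$ be the corresponding minimax risk for testing $f=p$ versus $f-p\in\Omega$ from $X_1,\dots,X_n$. Put
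\[
k=k(\Omega,\Xi)=\min\{n:\ R^0_n(\Omega,p)\le1/2\ \mbox{ for all } p\in\Xi,\ p\ge1/3\},
\]
and suppose that $k<\infty$. When $p$ is known the second sample can be simulated. Hence
\begin{equation}\label{triv}
R^0_n(\Omega,p)\le R_{n,l}(\Omega,\Xi)\ \mbox{ for all such $p$ and all $l$},\qquad k(\Omega,\Xi)\le N(\Omega,\Xi).
\end{equation}

We prove a stronger form of (\ref{law}), in which only the oscillation of the differences within cells matters. Divide $[0,1]$ into $m$ cells of equal length. For a function $u$, let $\bar u$ be the step function formed by its cell averages.

\medskip
\noindent{\bf Condition A.} We have $|h(x)-h(y)|\le\eps$ for all $h\in\Omega$ and all $x,y$ in the same cell. We have $\bar g\in\Xi$ for all $g\in\Xi$.
\medskip

If $|h|\le\delta$ for all $h\in\Omega$, then Condition A holds for every $\Xi$ with $m=1$ and $\eps=2\delta$. For $\cD$ and for $\mathbb L_q$-balls its second part holds for every $m$.

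\subsection{Test statistics $T_n$}\label{stat}

Fix a finite family $h_a\in\Omega$, a density $p\in\Xi$ with $p\ge1/3$, and a number $0<\theta\le1/16$. Put $v_a=h_a/p$, so that $|v_a|\le1$. For an integrable $u\ge0$ define the matrices
\[
\Gamma(u)=\Big(\int v_av_b\,u\Big)_{a,b},\qquad Z=(z_{ab})=\Gamma(p).
\]
Let $\pi=(\pi_a)$ be a probability vector minimizing
\[
\sum_{a,b}\pi_a\pi_b(1+\theta z_{ab})^n,
\]
and let $\cE$ be the minimum. This quadratic form is convex. We take its minimizer of least Euclidean norm, which is a measurable function of $Z$. For a matrix $A$ put
\[
\Lambda(A)=\sum_{a,b}\pi_a\pi_b\exp\{A_{ab}\}.
\]

\begin{lemma}\label{l1}
Let $n\theta\ge k$. Then $\cE\ge n\theta/k$, $\Lambda(n\theta Z/2)\le2\cE$, and
\begin{equation}\label{pot}
\sum_a\pi_a(1+\theta z_{ab})^n\ge\cE\qquad\mbox{for every } b.
\end{equation}
\end{lemma}

Put $D_i(a)=\theta\,(v_a(X_i)-v_a(Y_i))$ and define the statistics
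\begin{align*}
T_n&=\sum_{a,b}\pi_a\pi_b\prod_{i=1}^n\big(1+D_i(a)+D_i(b)+8D_i(a)D_i(b)\big),\\
T^0_n&=\sum_{a,b}\pi_a\pi_b\prod_{i=1}^n\big(1+8D_i(a)D_i(b)\big).
\end{align*}
All factors are positive, because $|D_i(a)|\le1/8$. For $0<\gamma<1$ define the test
\[
K_n=\mathbf 1_{\{T_n\ge T^0_n/\gamma\}}.
\]

\begin{lemma}\label{l2}
Let $n\theta\ge k$. Then $\alpha(K_n)\le\gamma$. For any densities $f,g$ such that $f-g$ is one of the functions $h_a$, we have
\begin{equation}\label{power}
\E_{f,g}[1-K_n]\le\frac{\Lambda^{1/2}\big(16n\theta^2\,\Gamma(f+g)\big)}{\gamma^{1/2}\,\cE}.
\end{equation}
\end{lemma}

\subsection{Unknown nuisance density}\label{pilot}

By Lemmas \ref{l1} and \ref{l2}, we need a density $p$ for which $\Gamma(f+g)$ in (\ref{power}) can be replaced by a multiple of $\Gamma(p)$. The difficulty is that $\Gamma$ and $\Lambda$ themselves depend on $p$.

Let $(f,g)$ be drawn from a prior with finite support in $\Psi$, and let $h_a$ be the differences occurring in this support. Given $(f,g)$, let $Y'_1,\dots,Y'_{2B^2}$ be an auxiliary sample with density $g$, where $B$ is a positive integer. Put
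\[
\cF_i=\sigma(Y'_1,\dots,Y'_i),\qquad g_i=\E[g\mid\cF_i],\qquad p_i=\tfrac13(1+g_i+\bar g_i).
\]
For observations having zero likelihood we set $g_i=1$. Under Condition A we have $p_i\in\Xi$ and $p_i\ge1/3$. Let $J$ be uniform on the $B$ points $B^2,B^2+B,\dots,2B^2-B$ and independent of everything else. Define $\Gamma$, $Z$, $\pi$ and $\Lambda$ as in Subsection \ref{stat} with $p=p_J$.

\begin{lemma}\label{l3}
Assume Condition A. Let $t>0$, $B\ge288\,t\eps^2$ and $B^2\ge2m\log(6m/\gamma)$. Put $A_\gamma=2\gamma^{-1}e^{1/\gamma}$. Then, with probability at least $1-4\gamma$,
\begin{equation}\label{dom}
\Lambda\big(t\,\Gamma(f+g)\big)\le A_\gamma\,\Lambda(400\,tZ).
\end{equation}
\end{lemma}

\begin{theorem}\label{th1}
For every $0<\gamma<1$ there is a constant $C$, depending only on $\gamma$, with the following property. Assume Condition A, and let $k=k(\Omega,\Xi)$ and $n\le l$. If
\begin{equation}\label{main}
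n\ge Ck,\qquad n\sqrt l\ge C\eps^2k^2,\qquad l\ge Cm\log(2m),
\end{equation}
then $R_{n,l}(\Omega,\Xi)\le\gamma$. In particular, if $|h|\le\delta$ for all $h\in\Omega$, then for every $\Xi$
\begin{equation}\label{43}
k\le N(\Omega,\Xi)\le C\big(k+(\delta k)^{4/3}\big)
\end{equation}
with an absolute constant $C$.
\end{theorem}

The proof does not use the geometry of $[0,1]$. It applies to densities on any probability space divided into $m$ sets of equal measure.

To show sharpness, take an integer $d\ge1$ and $0<\delta\le1/3$. For $1\le j\le d$, let $\psi_j(x)=\sin(2\pi dx)$ on $[(j-1)/d,j/d)$ and $\psi_j(x)=0$ elsewhere. Put
\[
\Omega(d,\delta)=\Big\{u\sum_{j=1}^d\xi_j\psi_j:\ \xi_j=\pm1,\ \delta/2\le u\le\delta\Big\}.
\]

\begin{theorem}\label{th2}
We have $k(\Omega(d,\delta),\cD)\asymp\sqrt d/\delta^2$. For every $0<\gamma<1$ there is $c>0$, depending only on $\gamma$, such that $R_{n,l}(\Omega(d,\delta),\cD)\ge1-\gamma$ whenever $n\le l$ and
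\begin{equation}\label{low}
n\sqrt{\min(l,d)}\le c\,d/\delta^2.
\end{equation}
\end{theorem}

For these sets $d/\delta^2\asymp\delta^2k^2$. So both inequalities in (\ref{law}) are necessary up to constants, and the upper bound in (\ref{43}) is attained. Every set of differences bounded by $\delta$ has $\delta^2k\ge\log2$ (see (\ref{second}) with $p=1$), so these examples cover all possible orders of $(k,\delta)$. Theorem \ref{th2} adapts the lower bounds of \cite{bv,cdvv}. We prove it because we need bounded and smooth differences.

\subsection{Uniform consistency in terms of densities}

Let $\Omega_n$ and $\Xi_n$ be sequences of sets as above. We call $\Omega_n$ \emph{uniformly consistent for homogeneity} if, for some integer $A$,
\[
\limsup_{n\to\infty}R_{An,An}(\Omega_n,\Xi_n)<1.
\]
We call it \emph{uniformly consistent for goodness of fit} if, for some integer $A$,
\[
\limsup_{n\to\infty}\ \sup_{p\in\Xi_n,\,p\ge1/3}R^0_{An}(\Omega_n,p)<1.
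\]

\begin{theorem}\label{th3}
Let $L>0$. Suppose that one of the following holds for all $n$ and all $h\in\Omega_n$.

{\rm(i)} $|h|\le Ln^{-r}$, where $r\ge1/4$.

{\rm(ii)} $|h(x)-h(y)|\le L|x-y|^s$ for all $x,y$, where $1/4<s\le1$, and $\Xi_n$ is closed under cell averaging for every $m$.

Then $\Omega_n$ is uniformly consistent for homogeneity if and only if it is uniformly consistent for goodness of fit.

For $\Xi_n=\cD$ the conclusion fails for every $0<r<1/4$ in {\rm(i)} and for every $0<s<1/4$ in {\rm(ii)}. In each case there are sets $\Omega_n$ such that $k(\Omega_n,\cD)=o(n)$ and $R_{An,An}(\Omega_n,\cD)\to1$ for every $A$.
\end{theorem}

Part (ii) allows any subset of the H\"older ball. It therefore covers separation in any norm, together with any sparsity or shape constraints on the difference.

The criterion of \cite{er21} involves the difference alone. For general alternatives this corresponds to using $k_0=k(\Omega,\{1\})$, the sample size for testing uniformity, in place of $k(\Omega,\Xi)$. The loss is then as follows. Put $\Xi_q(Q)=\{g\in\cD:\ \|g\|_q\le Q\}$.

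\begin{theorem}\label{th4}
Let $1\le q<\infty$, $Q\ge2$, and $|h|\le\delta\le1/3$ for all $h\in\Omega$. Then
\[
N(\Omega,\Xi_q(Q))\le CQ\,k_0(\delta^2k_0)^{1/q}.
\]
For every integer $k_1\ge16/\delta^2$ there is such a set $\Omega$ with $k_0\le k_1$ and $N(\Omega,\Xi_q(Q))\ge c\,k_1(\delta^2k_1)^{1/q}$. The constants $c$ and $C$ are absolute.
\end{theorem}

\section{Proof of Theorems}

We repeatedly use Schur's theorem: the entrywise product of positive semidefinite matrices is positive semidefinite. It implies that entrywise powers preserve the order $0\preceq A\preceq A'$, and hence that $1\le\Lambda(A)\le\Lambda(A')$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\Lambda(A+A')\le\Lambda^{1/2}(2A)\,\Lambda^{1/2}(2A').
\end{equation}
If $A\succeq0$, $|A_{ab}|\le1/3$ and $j$ is a positive integer, then
\begin{equation}\label{bin}
\tfrac12\Lambda(\tfrac34jA)\le\sum_{a,b}\pi_a\pi_b(1+A_{ab})^j\le\Lambda(jA).
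\end{equation}
Indeed, expansion in powers of the entries gives the right inequality and shows that the middle term is at least $1$. For the left inequality, use $e^{3x/4}\le1+x$ on $[0,1/3]$ for the nonnegative entries. The negative entries contribute at most $1$ to $\Lambda(\frac34jA)$.

\subsection{Estimates of $\cE$ and $\E[T_n^{-1}]$}

\begin{proof}[Proof of Lemma \ref{l1}]
Inequality (\ref{pot}) is the first order condition for a minimum over the simplex. The bound on $\Lambda$ follows from (\ref{bin}) with $A=\theta Z$.

Consider $k$ observations. Since $R^0_k(\Omega,p)\le1/2$, the likelihood ratio $\sum_a\pi_a\prod_{i\le k}(1+v_a(X_i))$ is at $\mathbb L_1$-distance at least $1$ from the constant $1$ under $p$. So its variance is at least $1$, that is,
\begin{equation}\label{second}
\sum_{a,b}\pi_a\pi_b(1+z_{ab})^k\ge2.
\end{equation}
Put $e_j=\sum_{a,b}\pi_a\pi_bz_{ab}^j\ge0$. For $1\le j\le k$ we have $\binom nj\theta^j\ge\binom kj(n\theta/k)^j$. Therefore
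\[
\cE=\sum_{j=0}^n\binom nj\theta^je_j\ge\frac{n\theta}k\sum_{j=1}^k\binom kje_j\ge\frac{n\theta}k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{l2}]
Exchanging $X_i$ and $Y_i$ changes the sign of $D_i$. The statistic $T_n^0$ is invariant under these exchanges and is the average of $T_n$ over them. So $\E[T_n/T_n^0]=1$ if $f=g$, and $\alpha(K_n)\le\gamma$.

Let $f-g=h_{a_0}$. Then $\mu_a:=\E D_i(a)=\theta z_{aa_0}$. The matrix
\[
G_i(a,b)=(1+D_i(a))(1+D_i(b))+7D_i(a)D_i(b)
\]
is positive semidefinite and has positive entries. For $0\le i\le n$ put
\[
S_i=\sum_{a,b}\pi_a\pi_b\,\big((1+\mu_a)(1+\mu_b)\big)^{n-i}\prod_{j\le i}G_j(a,b).
\]
Then $S_n=T_n$, and $S_0\ge\cE^2$ by (\ref{pot}). We show that $S_i^{-1}$ is a supermartingale.

Condition on the first $i-1$ pairs and write
\[
\pi_a\pi_b\,\big((1+\mu_a)(1+\mu_b)\big)^{n-i}\prod_{j<i}G_j(a,b)=H\tau_{ab},\qquad\sum_{a,b}\tau_{ab}=1.
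\]
The matrix $\tau$ is positive semidefinite and has nonnegative entries. Put $\langle x,y\rangle=\sum\tau_{ab}x_ay_b$ and
\[
\rho=\langle D_i,D_i\rangle^{1/2},\qquad u=2\langle1,D_i\rangle+\rho^2.
\]
We have $|\langle1,D_i\rangle|\le\rho\le1/8$, and so $|u|\le17\rho/8\le17/64$. Also
\[
S_i=H(1+u+7\rho^2),\qquad S_{i-1}=H\langle1+\mu,1+\mu\rangle\le H(1+\E u),
\]
the last step by Jensen's inequality. Since $7\cdot47/64>(17/8)^2$,
\[
(1+u+7\rho^2)(1-u)=1+7\rho^2(1-u)-u^2\ge1.
\]
Hence
\[
\E S_i^{-1}\le H^{-1}(1-\E u)\le H^{-1}(1+\E u)^{-1}\le S_{i-1}^{-1}.
\]
Removing the conditioning, we get $\E T_n^{-1}\le\cE^{-2}$.

Next, $0\preceq(\E[D_i(a)D_i(b)])_{a,b}\preceq2\theta^2\Gamma(f+g)$. By independence and (\ref{bin}),
\[
\E T_n^0\le\Lambda\big(16n\theta^2\Gamma(f+g)\big).
\]
Now (\ref{power}) follows from
\[
\Pb(T_n<T_n^0/\gamma)\le\gamma^{-1/2}\,\E\big[(T_n^0/T_n)^{1/2}\big]\le\big(\gamma^{-1}\,\E T_n^0\ \E T_n^{-1}\big)^{1/2}.\qedhere
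\]
\end{proof}

\subsection{Analysis of the estimator $p_J$}

We prove Lemma \ref{l3}. Write $p=p_J$ and $h_a=h'_a+h''_a$, where on each cell $h'_a$ is the mean of $h_a$ with respect to the weight $1/p$. By Condition A, $|h''_a|\le\eps$. Define $\Gamma'$ and $\Gamma''$ as $\Gamma$, with $h_a$ replaced by $h'_a$ and $h''_a$. Since $\int h'_ah''_b/p=0$, we have
\begin{equation}\label{split}
Z=\Gamma'(p)+\Gamma''(p).
\end{equation}
Since $f+g\le2g+p$, we also have
\begin{equation}\label{split2}
\Gamma(f+g)\preceq Z+2\Gamma(g)\preceq Z+4\Gamma'(g)+4\Gamma''(g).
\end{equation}
Step 1 bounds $\Gamma'(g)$. Steps 2--4 treat $\Gamma''(g)$.

\medskip\noindent
\emph{Step 1. Cell averages.} Let $\hat g$ be the histogram of $Y'_1,\dots,Y'_{B^2}$ on the $m$ cells. Let $\mathcal G$ be the event that $\bar g\le2\hat g+1$ and $\hat g\le2\bar g+1$ on all cells. Given $g$, a cell count is binomial with mean $B^2\bar g/m$. The exponential Chebyshev inequality with parameters $\pm1$ gives
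\[
\Pb(\mathcal G^c)\le2m\exp\{-B^2/(2m)\}\le\gamma/3.
\]
By Markov's inequality, with probability at least $1-\gamma$ the event $\mathcal G$ occurs and $\Pb(\mathcal G\mid\cF_J)\ge1/2$. On $\mathcal G$ we have $1+\bar g\ge(1+\hat g)/2$, and $\hat g$ is $\cF_J$-measurable. So in this case $1+\bar g_J\ge(1+\hat g)/4$, and hence $\bar g\le8(1+\bar g_J)$.

On a cell $I$ let $\sigma$ be the value of $1+\bar g_J$. There $p\ge\sigma/3$ and $\bar p\le2\sigma/3$. Therefore
\[
\int_I\frac g{p^2}\le\frac{72|I|}\sigma\le\frac{48|I|}{\bar p}\le48\int_I\frac1p.
\]
The functions $h'_a$ are constant on cells, so $\Gamma'(g)\preceq48\,\Gamma'(p)$. By (\ref{split}), (\ref{split2}) and (\ref{cs}), with probability at least $1-\gamma$,
\begin{equation}\label{s1}
\Lambda\big(t\Gamma(f+g)\big)\le\Lambda^{1/2}(386\,tZ)\ \Lambda^{1/2}\big(8t\Gamma''(g)\big).
\end{equation}

\medskip\noindent
\emph{Step 2. The next block, given $g$.} Define the positive semidefinite matrices
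\[
w_{ab}(x)=\frac{16t}B\,\frac{h''_a(x)h''_b(x)}{p^2(x)},\qquad W(u)=\int w\,u=\frac{16t}B\,\Gamma''(u).
\]
Since $B\ge288\,t\eps^2$ and $p\ge1/3$,
\begin{equation}\label{wb}
|w_{ab}(x)|\le\frac1{6p(x)}\le\frac12.
\end{equation}
We compare both $g$ and $p$ with the following function of the next $B$ observations:
\[
L=\sum_{a,b}\pi_a\pi_b\,P_B(a,b),\qquad P_i(a,b)=\prod_{j=1}^i\big(1+w_{ab}(Y'_{J+j})\big).
\]

In this step condition on $g$, $J$ and $\cF_J$. Put
\[
L_i=\sum_{a,b}\pi_a\pi_bP_i(a,b)\big(1+\tfrac23W_{ab}(g)\big)^{B-i},\qquad0\le i\le B.
\]
Write $\pi_a\pi_bP_{i-1}(a,b)(1+\frac23W_{ab}(g))^{B-i}=H\tau_{ab}$ with $\sum\tau_{ab}=1$. The matrix $\tau$ is positive semidefinite and has nonnegative entries. These two properties and (\ref{wb}) give
\begin{equation}\label{yb}
0\le y(x):=\sum_{a,b}\tau_{ab}w_{ab}(x)\le\frac1{6p(x)}\le\frac12.
\end{equation}
We have $L_i=H(1+y(Y'_{J+i}))$ and $L_{i-1}=H(1+\frac23\int yg)$. Moreover,
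\[
\int\frac g{1+y}\le1-\frac23\int yg\le\Big(1+\frac23\int yg\Big)^{-1}.
\]
So $L_i^{-1}$ is a supermartingale. We have $L_B=L$, and (\ref{bin}) gives
\[
2L_0\ge\Lambda(BW(g)/2)=\Lambda\big(8t\Gamma''(g)\big).
\]
Therefore
\begin{equation}\label{s2}
\E\big[\Lambda(8t\Gamma''(g))/L\big]\le2.
\end{equation}

\medskip\noindent
\emph{Step 3. The next block, with $g$ integrated out.} Now condition only on $J$ and $\cF_J$. Given $\cF_{J+i-1}$, the observation $Y'_{J+i}$ has density $g_{J+i-1}$, and
\begin{equation}\label{pred}
g_{J+i-1}\le3p_{J+i-1}\le6p+3(p_{J+i-1}-2p)_+.
\end{equation}
Put
\[
L'_i=\sum_{a,b}\pi_a\pi_bP_i(a,b)\,e^{6(B-i)W_{ab}(p)},\qquad
\Delta_i=\frac12\int\Big(\frac{p_{J+i-1}}p-2\Big)_+.
\]
This time write $\pi_a\pi_bP_{i-1}(a,b)e^{6(B-i)W_{ab}(p)}=H\tau_{ab}$ with $\sum\tau_{ab}=1$. The corresponding function $y$ again satisfies (\ref{yb}). From $e^x\ge1+x$ we get $L'_{i-1}\ge H(1+6\int yp)\ge H$. By (\ref{yb}) and (\ref{pred}),
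\[
\E[L'_i\mid\cF_{J+i-1}]=H\Big(1+\int yg_{J+i-1}\Big)\le H\Big(1+6\int yp+\Delta_i\Big)\le e^{\Delta_i}L'_{i-1}.
\]
The variable $\Delta_i$ is $\cF_{J+i-1}$-measurable. Also $L'_B=L$, and by (\ref{split}), $L'_0=\Lambda(96t\Gamma''(p))\le\Lambda(96tZ)$. With $\Delta=\sum_{i=1}^B\Delta_i$ we obtain
\begin{equation}\label{s3}
\E\big[e^{-\Delta}L/\Lambda(96\,tZ)\big]\le1.
\end{equation}

\medskip\noindent
\emph{Step 4. Estimate of $\Delta$.} Put $V_j=-\E\int\log p_j$. Since $p_j$ is a density and $p_j\ge1/3$, we have $0\le V_j\le\log3$. For each $x$ the sequence $p_j(x)$ is a martingale. Hence, for $j\le j'$,
\[
V_{j'}-V_j=\E\int\Big(\frac{p_{j'}}{p_j}-1-\log\frac{p_{j'}}{p_j}\Big)\ge\frac12\,\E\int\Big(\frac{p_{j'}}{p_j}-2\Big)_+.
\]
Here we used $u-1-\log u\ge(u-2)_+/2$ for $u>0$. Thus $V_j$ is nondecreasing, and $\E[\Delta\mid J=j]\le B(V_{j+B}-V_j)$. Averaging over the $B$ values of $J$ gives a telescoping sum, and
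\begin{equation}\label{s4}
\E\Delta\le\log3<2.
\end{equation}

Apply Markov's inequality to (\ref{s2}), (\ref{s3}) and (\ref{s4}). With probability at least $1-3\gamma$,
\[
\Lambda\big(8t\Gamma''(g)\big)\le2\gamma^{-1}L\le2\gamma^{-2}e^{2/\gamma}\Lambda(96\,tZ).
\]
Together with (\ref{s1}), this proves (\ref{dom}). \qed

\subsection{Proof of Theorem \ref{th1}}\label{pf1}

We prove that $R_{n,l}\le6\gamma$, which suffices because $\gamma$ is arbitrary.

The tests with $\alpha(K)\le\gamma$ form a convex weak$^*$ compact subset of $\mathbb L_\infty([0,1]^{n+l})$. The type II error averaged over a finitely supported prior on $\Psi$ is affine in the prior, and is affine and weak$^*$ continuous in $K$. By the minimax theorem \cite{fan}, the minimum over these tests and the supremum over these priors can be interchanged. So it suffices to find, for each such prior, a test with $\alpha(K)\le\gamma$ and average type II error at most $5\gamma$.

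Fix the prior and put
\[
n_1=[n/2],\quad B=[\sqrt l/2],\quad M=2A_\gamma\gamma^{-3},\quad\theta=\frac{Mk}{n_1},\quad t=16n_1\theta^2=\frac{16M^2k^2}{n_1}.
\]
If the constant in (\ref{main}) is large enough, then its three conditions give, respectively,
\[
\theta\le1/12800,\qquad B\ge288\,t\eps^2,\qquad B^2\ge2m\log(6m/\gamma).
\]
Since $n_1+2B^2\le l$, the second sample contains $Y_1,\dots,Y_{n_1}$ and a disjoint auxiliary sample of size $2B^2$. Construct $p=p_J$ from the auxiliary sample as in Subsection \ref{pilot}, with $n_1$ in place of $n$. Apply the test $K_{n_1}$ to the pairs $(X_i,Y_i)$, $i\le n_1$.

Given $(f,g)$, these pairs are independent of $J$ and of the auxiliary sample. So Lemma \ref{l2} applies conditionally. In particular the type I error is at most $\gamma$ for all $f=g$.

We have $400t\le n_1\theta/2$. By Lemmas \ref{l3} and \ref{l1}, with probability at least $1-4\gamma$,
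\[
\Lambda\big(t\Gamma(f+g)\big)\le2A_\gamma\cE,\qquad\cE\ge M.
\]
On this event (\ref{power}) bounds the conditional type II error by $(2A_\gamma/(\gamma M))^{1/2}=\gamma$. So the average type II error is at most $5\gamma$.

To get (\ref{43}), take $m=1$, $\eps=2\delta$ and $n=l$, and use (\ref{triv}). \qed

\subsection{Proof of Theorem \ref{th2}}

We use the following result of \cite{vv}: equality to any given distribution on $d'$ points can be tested against $\ell_1$-distance at least $\delta'$, with both errors at most $1/4$, from $C\sqrt{d'}/\delta'^2$ observations. After grouping into $2d$ equal cells, each $h\in\Omega(d,\delta)$ has $\ell_1$-norm at least $\delta/4$. Hence $k\le C\sqrt d/\delta^2$.

We now show that (\ref{low}) implies $R_{n,l}\ge1-4\gamma$. Let $\xi_j$ be independent uniform signs. If $l\le d$, let $\eta_j$ be independent Bernoulli variables with mean $\gamma l/d$, independent of the signs. If $l>d$, put $\eta_j=0$. Let $\omega_j=1/d+\eta_j/l$. Let $\tilde g$ equal $d\omega_j$ on the $j$th interval, and put $\tilde f=\tilde g+\delta\sum_j\xi_j\psi_j$. Both functions are nonnegative and have integral $S=\sum_j\omega_j\ge1$. By Markov's inequality $\Pb(S>2)\le\gamma$. If $S\le2$, then $(\tilde f/S,\tilde g/S)\in\Psi$.

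Choose $\lambda=\lambda(\gamma)$ so that, for all $j\ge1$, a Poisson variable with mean $\lambda j$ is less than $j$ with probability at most $\gamma$. Consider two conditionally independent Poisson processes. The second has intensity $\lambda l\tilde g$. The first has intensity $\lambda n\tilde g$ under $\Pb_0$ and $\lambda n\tilde f$ under $\Pb_1$. A test $K$ can be applied to $n$ and $l$ randomly chosen points of these processes, accepting if there are too few points. Hence
\begin{equation}\label{red}
\alpha(K)+\beta(K)\ge1-\mathrm{TV}(\Pb_0,\Pb_1)-3\gamma,
\end{equation}
where $\mathrm{TV}$ is the total variation distance.

The $d$ intervals are independent under both laws. Fix one of them and drop its index. The counts $(U,V)$ of the two processes in it have the same law $P(u,v)$ under $\Pb_0$ and $\Pb_1$. If $x_1,\dots,x_U$ are the points of the first process, the likelihood ratio for this interval is
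\[
\E\Big[\prod_{i\le U}\Big(1+\frac{\xi\delta\psi(x_i)}{d\omega}\Big)\,\Big|\,U,V\Big],
\]
where the expectation is over $\xi$ and $\omega$. Under $\Pb_0$, given the counts, the products of $\psi(x_i)$ over different sets of indices are orthogonal and have norm at most $1$. So the second moment of the likelihood ratio is at most
\begin{equation}\label{m2}
\sum_{j\ \mathrm{even}}\Big(\frac\delta d\Big)^{2j}\sum_{u,v\ge0}\binom{u+j}jP(u+j,v)\,\big(\E[\omega^{-j}\mid u+j,v]\big)^2.
\end{equation}
From the form of the Poisson probabilities,
\begin{gather*}
\binom{u+j}jP(u+j,v)=\frac{(\lambda n)^j}{j!}P(u,v)\,\E[\omega^j\mid u,v],\\
\E[\omega^{-j}\mid u+j,v]=\frac1{\E[\omega^j\mid u,v]}.
\end{gather*}
Thus (\ref{m2}) equals
\[
\sum_{j\ \mathrm{even}}\frac1{j!}\Big(\frac{\lambda n\delta^2}{d^2}\Big)^j\ \E\Big[\frac1{\E[\omega^j\mid U,V]}\Big].
\]

Let $l\le d$. For all values of the counts, the likelihood ratio of $\eta=1$ to $\eta=0$ is at least $e^{-\lambda(n+l)/l}\ge e^{-2\lambda}$. So $\Pb(\eta=1\mid U,V)\ge c_1l/d$, where $c_1=\gamma e^{-2\lambda}$. With $l_0=\min(l,d)$ this gives
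\[
\E[\omega^2\mid U,V]\ge\frac{c_1}{l_0d}.
\]
The same bound holds for $l>d$, because then $\omega=1/d$. By Jensen's inequality, (\ref{m2}) is at most $\cosh x\le e^{x^2/2}$, where $x=\lambda n\delta^2d^{-2}(l_0d/c_1)^{1/2}$. Multiplying over the intervals, we get
\[
\E_0\Big(\frac{d\Pb_1}{d\Pb_0}\Big)^2\le\exp\Big\{\frac{\lambda^2n^2l_0\delta^4}{2c_1d^2}\Big\}.
\]
If $c$ in (\ref{low}) is small enough, this gives $\mathrm{TV}(\Pb_0,\Pb_1)\le\gamma$, and (\ref{red}) proves the claim.

For $l>d$ the construction has $g=1$, so the same bound applies to $R_n^0(\Omega(d,\delta),1)$. Hence $k\ge c\sqrt d/\delta^2$. \qed

\subsection{Proof of Theorems \ref{th3} and \ref{th4}}

\begin{proof}[Proof of Theorem \ref{th3}]
By (\ref{triv}), consistency for homogeneity implies consistency for goodness of fit.

Conversely, suppose that for all large $n$ and all admissible $p$ there is a goodness-of-fit test with $An$ observations whose sum of errors is at most $1-c$. Repeat it on $C/c^2$ independent samples and compare the average result with its level plus $c/2$. Chebyshev's inequality gives $k(\Omega_n,\Xi_n)=O(n)$.

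In case (i) take $m=1$. In case (ii) take $m=[n^{1/(4s)}]+1$. In both cases Condition A holds with $\eps=2Ln^{-1/4}$, and $m\log(2m)=o(n)$. Then $\eps^2k^2=O(n^{3/2})$. So (\ref{main}) holds when both sample sizes equal a large enough multiple of $n$, and Theorem \ref{th1} applies.

For the counterexamples take $\Omega_n=\Omega(d,\delta)$ with $d=[n^b]$ and $n$ large. If $0<r<1/4$, choose
\[
\delta=Ln^{-r},\qquad 3/2-2r<b<2-4r.
\]
If $0<s<1/4$, choose
\[
\delta=\frac{Ld^{-s}}{2\pi},\qquad\frac3{2+4s}<b<\frac2{1+4s}.
\]
In the second case $|h(x)-h(y)|\le2\pi\delta\min(1,d|x-y|)\le L|x-y|^s$. In both cases the interval for $b$ is nonempty, $\sqrt d/\delta^2=o(n)$ and $n^{3/2}=o(d/\delta^2)$. It remains to apply Theorem \ref{th2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
As in Subsection \ref{pf1}, it suffices to treat finitely many alternatives. We apply Lemmas \ref{l1} and \ref{l2} with $\Xi=\{1\}$, $p=1$ and $\gamma=1/4$. Since $|z_{ab}|\le\delta^2$, inequality (\ref{second}) gives $\delta^2k_0\ge\log2$. Hence $D:=Q(\delta^2k_0)^{1/q}\ge1$. For $g\in\Xi_q(Q)$ we have
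\[
f+g\le3D+2(g-D)_+,\qquad\int(g-D)_+\le Q^qD^{1-q}=\frac D{\delta^2k_0}.
\]
Put $M=3\gamma^{-3}$, take $n\ge96M^2Dk_0$, and put $\theta=Mk_0/n$. Then $n\theta^2D\le k_0/96$, and
\[
\Lambda\big(16n\theta^2\Gamma(f+g)\big)\le\Lambda(48n\theta^2DZ)\exp\{32n\theta^2D/k_0\}\le2e^{1/3}\cE\le3\cE.
\]
Since $\cE\ge M$, the type II error is at most $\gamma$ by (\ref{power}). This proves the upper bound.

For the lower bound put $u=16/(\delta^2k_1)\le1$. Let $\psi$ equal $1$ on $[0,u/2)$, $-1$ on $[u/2,u)$ and $0$ elsewhere, and take $\Omega=\{\delta\psi\}$. Under the densities $1$ and $1+\delta\psi$, the statistic $\sum_{i\le k_1}\psi(X_i)$ has means $0$ and $k_1\delta u$ and variance at most $k_1u$. By Chebyshev's inequality $k_0\le k_1$.

Put $\kappa=u^{1-1/q}/2$ and $p=1-\kappa+\kappa u^{-1}\mathbf 1_{[0,u)}$. Then $p\ge1/2$, $\|p\|_q\le3/2$ and $\int\delta^2\psi^2/p\le2\delta^2u^{1+1/q}$. By (\ref{triv}) and (\ref{second}),
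\[
N(\Omega,\Xi_q(Q))\ge\frac{\log2}{2\delta^2u^{1+1/q}}\ge c\,k_1(\delta^2k_1)^{1/q}.\qedhere
\]
\end{proof}

\end{document}
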